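# Motion Estimation with Motion-Free Networks: A Square-Root Threshold for 3D Rigid Motion in MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained only on motion-free data can be used to estimate patient motion in MRI, as the MotionTTT method of Klug, Wang, Ruschke, and Heckel demonstrates. Their theory covers one-dimensional integer shifts and a linear network, and gives no efficient algorithm. We treat continuous 3D rotations and translations, noise, and arbitrary networks, and determine how many samples each motion state needs. Suppose that a network stably reconstructs an $n$-voxel image without motion, and that the image has no approximate rigid symmetry. Beyond the data passed to the network, a logarithmic number of random samples per shot suffices to recover arbitrary motion, and order $\sqrt n\log n$ suffices in polynomial time. The motion error decays at the parametric rate even if the network is biased, and the image error approaches the motion-free bound. Under the learning parity with noise assumption, the exponent $1/2$ is optimal. For a Gaussian subspace of dimension $d$, we give an efficient algorithm at about $\sqrt d$ samples per shot and a matching lower bound against low-degree polynomials.

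## 1 Introduction

A 3D MRI scan is collected in many shots, and the patient can be in a different pose in each. When the poses are known, reconstruction is a standard undersampled inverse problem. When they are unknown, they must be inferred from shots that are individually far too small to form an image.

Klug et al. [Klu+24] estimate the poses by passing motion-corrected data through a fixed reconstruction network and minimizing a data consistency loss. They analyze the global minimum of this loss for integer shifts of a noiseless one-dimensional signal in a Gaussian subspace, with a linear network.

Their work raises three questions. Why should an imperfect network that has never seen motion give accurate poses? Can the poses be found efficiently, although the loss is non-convex? And how few samples can a motion state have? The last question limits the temporal resolution of motion correction, and arises in [Klu+24] when shots are subdivided.

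We address all three for rigid motion in 3D:

- **A reduction to motion-free reconstruction.** Any stable and sufficiently accurate motion-free method yields a motion estimator. The number of additional samples per shot is logarithmic and does not depend on the architecture or size of the network.
- **Global recovery in polynomial time.** Order $\sqrt d\log n$ additional samples per shot suffice, where $d$ is the dimension of any known subspace that approximates the image. Without prior knowledge, $d$ is of order $n$. The motion need not be small or smooth.
- **No error floor from the network.** With network error $\varepsilon$, noise level $\sigma$, and $q$ validation samples per shot and round, the pose error is of order $(\varepsilon+\sigma)\sqrt{\log n/q}$.
- **Matching hardness.** With $n^{1/2-\beta}$ samples per shot, the motion is identifiable, but finding it is as hard as learning parity with noise (LPN). For Gaussian subspaces, low-degree polynomials fail at $d^{1/2-\beta}$.

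## 2 Related work

Motion and image can be estimated jointly by alternating optimization [Cor+16] or with learned priors [Klu+24; Ort+26]. Gossard and Weiss [GW22] also fit forward-model parameters through a trained network. Cordero-Grande et al. [Cor+20] show empirically that random sample orders and coarse-to-fine estimation help. Roberts et al. [Rob+26] bound the attainable image quality for a supplied motion trajectory. We know of no earlier recovery guarantee for unknown 3D motion with a general reconstruction network.

In multi-reference alignment [Per+19], each observation is a complete noisy copy of the signal. Frequency marching is used in cryo-EM [BGPS17] and has been analyzed for aligning two given volumes [Kru+26]. In our setting, each pose is seen through only a few samples.

Several of our tools come from other problems. Held-out measurements are used in [War09; Yam+20]. Estimating inner products from $\sqrt d$ samples, and boosting by a median, follows [KV18; Kon+20]. Bounding a group element through its powers is Gleason's escape argument [Tao14]. Our reduction uses the key-dependent-message technique of [ACPS09], and is in the spirit of the hardness of posterior sampling [Gup+24]. Our last result uses the low-degree method [KWB19] with conditioning [Ban+22].

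## 3 Problem statement: 3D MRI under rigid motion

The object is supported in the ball $B_N\subset\mathbb R^3$ of radius $N\ge2$, which contains $n\asymp N^3$ integer points (voxels). We identify the image with its Fourier transform $x(\xi)$. A pose $g=(R,t)$ is the map $v\mapsto Rv+t$ with $R\in SO(3)$. It acts by
$$(gx)(\xi)=e^{-2\pi i\xi\cdot t}\,x(R^T\xi).$$
Its size in voxels is $|g|=|t|+N\|R-I\|$. This satisfies $|g^{-1}|=|g|$ and $|gh|\le|g|+|h|$.

Let $\mu$ be a rotation-invariant probability distribution on the unit ball. For functions, $\|\cdot\|$ is the norm of $L^2(\mu)$, on which poses act unitarily. Each shot $\ell=1,\dots,b$ consists of $k$ independent samples $(\xi,y)$ with
$$\xi\sim\mu,\qquad y=(g_\ell x)(\xi)+z.$$
The noise $z$ is circular complex Gaussian. Its variance is at most $\sigma^2$ and may depend on $|\xi|$, so the data may be preweighted by a radial filter.

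The poses $g_\ell$ are fixed before the samples are drawn. Their rotations are arbitrary and $|t_\ell|\le N$. As in [Klu+24], the first shot is the reference, so $g_1=\mathrm{id}$. The error of an estimate $\hat{\mathbf g}=(\hat g_1,\dots,\hat g_b)$ is
$$\mathrm{err}(\hat{\mathbf g})=\max_\ell|g_\ell^{-1}\hat g_\ell|.$$

**Assumption 1 (image).** For some $\kappa\in(0,1]$:

(i) On the support of $\mu$, $|x|\le1$ and $|hx-x|\le2\pi|h|$ for all poses $h$.

(ii) $\|hx-x\|\ge\kappa$ whenever $1\le|h|\le6N$.

Part (i) is a normalization. If $|x|\le1$ on $\mathbb R^3$, it follows from Bernstein's inequality, by which $x$ is $2\pi N$-Lipschitz. Part (ii) says that moving the object by a voxel or more changes its data. Some such condition is necessary even with full sampling.

**Assumption 2 (motion-free reconstruction).** There is a map $f$ with the following property. Draw $m$ independent motion-free samples $(\xi,x(\xi)+z)$, and change each value arbitrarily by at most $\omega$. Given these data and $\omega$, the map returns a function $w$ with
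$$\|w-x\|\le\varepsilon+\Lambda\omega$$
with probability at least $1-p$. Here $\Lambda\ge1$.

We call $f$ the network, but it can be any method. For example, let $\mu$ be uniform and let the image have $s$ nonzero voxels. The samples in $[-\frac12,\frac12]^3$ come from a bounded orthonormal system. Thus $\ell_1$-minimization satisfies Assumption 2 with $m=O(s\log^4n)$, $\varepsilon=O(\sigma)$, $\Lambda=O(1)$, and $p\le1/n$ [FR13, Ch. 12].

We write $\zeta=\varepsilon+\sigma$. Throughout, $b,k,m,d,\Lambda,1/\kappa,1/\zeta$ are at most $n^A$ for a fixed $A$. Constants $c,C>0$ depend only on $A$ and may change between occurrences.

## 4 Test-time training with held-out samples

To correct a sample with a pose estimate $(\hat R,\hat t)$, replace $(\xi,y)$ by $(\hat R^T\xi,e^{2\pi i\xi\cdot\hat t}y)$. We split the data in advance into:

- reconstruction batches $0,\dots,T$, each with $m$ samples spread evenly over the shots;
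- validation batches $0,\dots,T$, each with $q$ samples per shot;
- an initialization batch with $k_0$ samples per shot.

Let $f_i(\hat{\mathbf g})$ be the network output on reconstruction batch $i$ after correction with $\hat{\mathbf g}$. On a validation batch, the loss of shot $\ell$ against a function $w$ is
$$L_\ell(g;w,\tau)=\frac1q\sum_{(\xi,y)\text{ in shot }\ell}\min\Big\{\frac{|(gw)(\xi)-y|}{\tau},\,1\Big\}.$$
We hold samples out because a network that interpolates its input has zero loss on that input for every motion.

The method uses two grids of poses, $\mathcal G$ and $\mathcal H$, of polynomial size. Appendix A specifies the grids and all parameters.

**Step 1: Initialization.** We compute $w_0=f_0(\hat{\mathbf g})$, with $\hat{\mathbf g}$ chosen in one of two ways.

*(a) Search.* Minimize $\sum_\ell L_\ell(\hat g_\ell;f_0(\hat{\mathbf g}),1)$ over $\hat{\mathbf g}\in\mathcal G^b$, using validation batch $0$. This is a held-out version of the MotionTTT loss. The search takes time exponential in $b$.

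*(b) Pairwise correlation.* Let $\phi=(\phi_1,\dots,\phi_d)$ be an orthonormal basis of a known subspace $V\subset L^2(\mu)$. Divide the initialization batch into $C\log n$ groups. Within each group, let $a_\ell(g)\in\mathbb C^d$ be the average of $y\,\overline{(g\phi)(\xi)}$ over shot $\ell$. For $\ell\ge2$, choose $\hat g_\ell\in\mathcal G$ to maximize the median over groups of $\operatorname{Re}\langle a_\ell(g),a_1(\mathrm{id})\rangle$. Set $\hat g_1=\mathrm{id}$.

Steps 2 and 3 are then repeated for $i=1,\dots,T$.

**Step 2: Matching loss landscapes.** Using validation batch $i$, set
$$\hat g_\ell\in\arg\min_{g\in\mathcal G}\ \max_{h\in\mathcal H}\ \big|L_\ell(gh;w_{i-1},\tau_i)-L_1(h;w_{i-1},\tau_i)\big|.$$
An error in $w_{i-1}$ distorts the loss of each shot and can displace its minimum. Under random sampling, however, every shot sees the same distorted landscape in expectation, shifted by its own pose. Matching the landscapes estimates this shift, and the distortion cancels.

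**Step 3: Reconstruction.** Set $w_i=f_i(\hat{\mathbf g})$.

The output is the last pose estimate and $\hat x=w_T$.

## 5 Theory for motion estimation

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\varepsilon+\sigma\le c\kappa^2$. Choose $q$ and $T$ with*
$$\theta:=C\Lambda\kappa^{-4}\sqrt{\frac{\log n}{q}}\le\frac14,\qquad T=1+\Big\lceil\frac{\log(1/\zeta)}{\log(1/\theta)}\Big\rceil,$$
*and suppose that $k\ge(T+1)(\lceil m/b\rceil+q)+k_0$. Then, for every motion, with probability at least $1-(T+1)p-1/n$,*
$$\mathrm{err}(\hat{\mathbf g})\le C\kappa^{-4}(\varepsilon+\sigma)\sqrt{\frac{\log n}{q}},\qquad \|\hat x-x\|\le\varepsilon+3\theta(\varepsilon+\sigma),$$
*in each of the following cases.*

*(a) Step 1(a) is used, with $k_0=0$.*

*(b) Step 1(b) is used, $\operatorname{dist}(x,V)\le\gamma:=c\kappa^6/\Lambda^2$, and $k_0\ge C\gamma^{-2}\sqrt d\log n$.*

*In case (b), the method makes $T+1$ network calls and uses $\mathrm{poly}(n)$ further operations, including evaluations of the $w_i$ and of $\phi$.*

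Case (b) needs no subspace prior. For voxel images, take the space of all such images, with $d=n$. For any $2\pi N$-Lipschitz $x$, the functions that are constant on cubes of side $\gamma/(11N)$ give $d=O(n/\gamma^3)$.

For fixed $\kappa,\Lambda,\varepsilon,\sigma$, the number of rounds is constant, and the two requirements become
$$k\gtrsim \frac mb+\log n\quad\text{(search)},\qquad k\gtrsim\frac mb+\sqrt d\log n\quad\text{(polynomial time)}.$$
If $q$ is a positive power of $n$, the number of rounds stays constant even for polynomially small $\zeta$.

The statistical bounds are nearly optimal even if $x$ is known. With noise variance $\sigma^2$, two poses at distance $r$ give shot distributions with Kullback–Leibler divergence at most $4\pi^2kr^2/\sigma^2$. An error of order $\sigma/\sqrt k$ is therefore unavoidable. Also, a sample carries at most $\log(1+\sigma^{-2})$ nats about the pose. By Fano's inequality, voxel accuracy at constant noise requires $k\gtrsim\log n$.

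**The square root is necessary.** An LPN sample for a uniform secret $s\in\mathbb F_2^\lambda$ is a pair $(a,\langle a,s\rangle+\mathrm{Ber}(\nu))$ with $a$ uniform. The LPN assumption states that, for each fixed $\nu\in(0,1/2)$, every polynomial-time algorithm given independent samples finds $s$ with probability $o(1)$.

**Theorem 2.** *Assume LPN. There is a numerical constant $\kappa>0$ such that the following holds for all fixed $\beta,\varepsilon,\sigma\in(0,1/2)$. There are random instances with $n\to\infty$, uniform $\mu$,*
$$k=\lceil n^{1/2-\beta}\rceil,\qquad bk/m=n^{\Omega(\beta)},$$
*that have these properties:*

1. *The image is supported in $B_N$ and lies in a known subspace of dimension $d\asymp n$. Each $g_\ell$ is one of two known poses.*
2. *With probability $1-o(1)$, Assumptions 1 and 2 hold with $\kappa$, $\varepsilon$, $\Lambda=16$, and $p\le1/n$. The network runs in polynomial time.*
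3. *Every polynomial-time algorithm, given the data and the full description of the network, achieves $\mathrm{err}(\hat{\mathbf g})<N$ with probability $o(1)$.*

For small $\varepsilon$ and $\sigma$, Theorem 1(a) solves these instances. The obstacle is therefore computational, and the exponent $1/2$ in Theorem 1(b) cannot be lowered.

**Gaussian subspaces.** The network in Theorem 2 is constructed to be hard. We next consider the 3D, complex version of the signal model of [Klu+24]. Let $\mu$ be uniform, and let $U\in\mathbb C^{n\times d}$ be known, with iid $\mathcal{CN}(0,1/n)$ entries. The voxel values are $U\mathbf c$ for a uniform unit vector $\mathbf c\in\mathbb C^d$. The noise has variance $\sigma^2$, with $\sigma=1/\log n$.

Let $\mathbb P$ be the law of $U$ and the data when $g_2,\dots,g_b$ are independent uniform rotations. Let $\mathbb Q$ be the law in which the values $y$ are replaced by independent $\mathcal{CN}(0,1+\sigma^2)$ variables.

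**Theorem 3.** *Let $d\to\infty$, $n\ge16d$, and $bk\ge d\log^3n$.*

*(a) For every motion, with probability $1-o(1)$, we can achieve $\mathrm{err}(\hat{\mathbf g})\le1/\log n$ and $\|\hat x-x\|\le6\sigma$. This holds by search if $k\ge\log^6n$, and in polynomial time if $k\ge\sqrt d\log^8n$.*

*(b) Suppose that $bk=o(\sqrt n)$ and $kD^{3/2}=o(\sqrt d)$. Let $F$ be a real polynomial of degree at most $D$ in the real and imaginary parts of $(U,y)$. Its coefficients may depend arbitrarily on the frequencies. If its variances are finite, then*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|=o\Big(\sqrt{\operatorname{Var}_{\mathbb P}F}+\sqrt{\operatorname{Var}_{\mathbb Q}F}\Big).$$

For $k\le d^{1/2-\beta}$, part (b) covers all degrees up to $d^{\beta/2}$.

An estimator as accurate as in (a) does distinguish $\mathbb P$ from $\mathbb Q$ when $k\ge C\log n$. Round its poses to a grid of mesh $1/n$ and fit the subspace by least squares. Under $\mathbb P$, the mean squared residual is $o(1)$. Under $\mathbb Q$, it exceeds $1/2$ for all $n^{O(b)}$ grid motions, except with probability $n^{O(b)}e^{-cbk}$. Part (b) is thus evidence that estimation is hard, although it is a lower bound only for polynomials.

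**Low frequencies in every shot.** Klug et al. find that a motion state is estimated reliably only if its samples include low frequencies. The next result shows that such samples remove the square root, provided the assumptions hold at every resolution.

**Corollary 4.** *For $j=0,\dots,J$ with $2^J\le N/2$, let $\mu_j$ be a rotation-invariant sampling law on $|\xi|\le2^{j-J}$. Suppose that, after scaling lengths by $2^{j-J}$ and the data by a known factor, Assumptions 1 and 2 hold for $\mu_j$ with a network that uses $m_j$ samples. Let $\kappa,\Lambda,\varepsilon,\sigma,p,q$ be common to all scales and as in Theorem 1. Suppose that at scale $0$ the image is within $\gamma$ of a known subspace of dimension $d_0$.*

*Then the bounds of Theorem 1 hold at scale $J$, in polynomial time and with probability at least $1-(T+J+1)p-1/n$, using*
$$k_0=C\gamma^{-2}\sqrt{d_0}\log n+\sum_{j<J}\big(\lceil m_j/b\rceil+q\big)$$
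*initialization samples per shot, drawn from the respective $\mu_j$.*

For constant $d_0,\kappa,\Lambda$, only $O(\log^2n)$ samples per shot are needed beyond those passed to the networks.

## 6 Limitations and future work

Our model has one coil and independently sampled frequencies. Choosing one random point on each randomly placed readout line gives such samples, but discards most of the line. Sharp bounds for entire lines remain open.

The method uses fresh data in each round, known bounds on its parameters, and grids of high polynomial size. We have not tested it numerically, and we do not prove that the gradient iteration of MotionTTT converges. We have not optimized the powers of $\kappa$. This matters because $\kappa$ is small for a strongly peaked spectrum, which calls for preweighting or the multiscale approach of Corollary 4.

Both lower bounds use sparse sampling, with $bk=o(\sqrt n)$. We do not know whether the threshold is the same when the shots together cover a constant fraction of k-space.

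## A Proof of Theorem 1 and Corollary 4

We use the parameters
$$\alpha=\frac{\kappa^2}{400},\qquad r_0=\frac{\alpha}{16\pi\Lambda},\qquad \gamma=\Big(\frac{\kappa r_0}{9}\Big)^2,\qquad \rho=\frac{\zeta\gamma}{50\Lambda\sqrt q},$$
$$\eta=C_1\sqrt{\frac{\log n}{q}},\qquad \theta=\frac{640\pi\Lambda\eta}{\alpha^2},$$
where $C_1$ is a large constant. We assume $\zeta\le\alpha/24$. The condition $\theta\le1/4$ implies $\eta\le\alpha/24$.

Choose $\mathcal G\subset\{|t|\le N\}$, containing the identity, so that every pose $g$ with $|t|\le N$ has some $g'\in\mathcal G$ with $|g^{-1}g'|\le\rho$. Choose $\mathcal H$ so that every pose $h$ with $|t|\le3N$ has some $h'\in\mathcal H$ with $|h'h^{-1}|\le\rho$. Grids with $(CN/\rho)^6\le n^C$ points suffice.

For each fixed pose, $(R^T\xi,e^{2\pi i\xi\cdot t}z)$ has the same law as $(\xi,z)$. We refer to this as *invariance*. A sample of shot $\ell$ corrected with $\hat g_\ell$ is therefore a motion-free sample of $\hat g_\ell^{-1}g_\ell x$. This function differs from $x$ pointwise by at most $2\pi\,\mathrm{err}(\hat{\mathbf g})$.

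Suppose that $\hat{\mathbf g}$ is independent of reconstruction batch $i$ and has error at most $r$. Calling the network with $\omega=2\pi r$ then gives, with probability at least $1-p$,
$$\|f_i(\hat{\mathbf g})-x\|\le\varepsilon+2\pi\Lambda r.\tag{1}$$

Define the pose-invariant metric $D_\tau(w,w')=\int\min\{|w-w'|/\tau,1\}\,d\mu$. For $\tau\le1$, it satisfies
$$\tau D_\tau(w,w')\le D_1(w,w')\le\|w-w'\|.$$
Call $w$ a *$\delta$-template* if $D_1(h_0w,x)+\sigma\le\delta$ for some pose $h_0$ with translation at most $2N$.

We prove three statements below. Each fails with probability at most an arbitrarily large negative power of $n$, plus $p$ in the first case. The first two are
$$\text{Step 1(a) returns an }(\alpha/4)\text{-template},\tag{2}$$
$$\text{Step 1(b) gives }\mathrm{err}(\hat{\mathbf g})\le r_0.\tag{3}$$
For the third, let $\zeta\le\delta\le\alpha/4$, and let $w$ be a $\delta$-template independent of the validation batch. Then
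$$\text{Step 2 with }\tau=4\delta/\alpha\text{ gives }\mathrm{err}(\hat{\mathbf g})\le\frac{\theta\delta}{2\pi\Lambda}.\tag{4}$$

Set $\delta_0=\alpha/4$, $\delta_i=\zeta+\theta\delta_{i-1}$, and $\tau_i=4\delta_{i-1}/\alpha$. Then $\zeta\le\delta_i\le\alpha/4$ and $\delta_i\le2\zeta+\theta^i$.

The function $w_0$ is a $\delta_0$-template. This follows from (2) in case (a). In case (b), it follows from (3) and (1), since $2\pi\Lambda r_0=\alpha/8$.

If $w_{i-1}$ is a $\delta_{i-1}$-template, then (4) and (1) give $\|w_i-x\|\le\varepsilon+\theta\delta_{i-1}$. Hence $w_i$ is a $\delta_i$-template. Our choice of $T$ ensures $\delta_{T-1}\le3\zeta$, so the last round gives both error bounds. A union bound over the $T=O(\log n)$ rounds gives the probability. Steps 1(b) and 2 search polynomial grids separately for each shot, which gives the running time. This proves Theorem 1.

For Corollary 4, apply (3) at scale $0$. Suppose that the error is at most $r_0$ in the units of scale $j$. One application each of (1) and (4) reduces it to $\theta\alpha/(8\pi\Lambda)\le r_0/2$. In the units of scale $j+1$, this is at most $r_0$. At scale $J$, continue as in case (b).

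We now prove the intermediate statements.

### A.1 Consequences of Assumption 1

First, for a positive integer $M$,
$$|h^j|\le s\le1\ \text{ for all }j\le M\quad\Longrightarrow\quad|h|\le2s/M.\tag{5}$$
To see this, write $h=(R,t)$ and $S=\sum_{j=0}^{M-1}R^j$. Since $\|R^j-I\|\le1/N\le1/2$, the smallest singular value of $S$ is at least $M/2$. Also $h^M=(R^M,St)$ and $R^M-I=S(R-I)$. Thus $|h^M|\ge M|h|/2$.

Second,
$$\|hx-x\|\ge\frac\kappa3\min\{1,|h|\}\qquad\text{for }|h|\le6N.\tag{6}$$
Only $0<|h|<1$ needs proof. By (5), there is a first $j$ with $|h^j|>1$, and $j\le\lfloor2/|h|\rfloor+1\le3/|h|$. For this $j$ we have $|h^j|\le2$. Hence $\kappa\le\|h^jx-x\|\le j\|hx-x\|$.

Third, for $0<\tau\le1$,
$$D_\tau(hx,x)\ge\alpha\qquad\text{for }\tau\le|h|\le6N.\tag{7}$$
Let $B=2\pi\min\{1,|h|\}$. Then $B\ge\tau$, and $|hx-x|\le B$ pointwise. On $[0,B]$ we have $\min\{a/\tau,1\}\ge a^2/B^2$. By (6), $D_\tau(hx,x)\ge\kappa^2/(36\pi^2)\ge\alpha$.

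### A.2 Matching landscapes, proof of equation (4)

Condition on $w$ and define
$$\Phi(h)=\mathbb E\min\{|(hw)(\xi)-x(\xi)-z|/\tau,\,1\}.$$
By invariance, $\mathbb EL_\ell(g;w,\tau)=\Phi(g_\ell^{-1}g)$. Invariance also shows that $\Phi(vh)$ is obtained from $\Phi(h)$ by replacing $x$ with $v^{-1}x$. Therefore, with no smoothness assumption on $w$,
$$|\Phi(vh)-\Phi(h)|\le2\pi|v|/\tau.\tag{8}$$
The template property and the triangle inequality give, for every pose $v$,
$$|\Phi(vh_0)-D_\tau(vx,x)|\le D_\tau(h_0w,x)+\sigma/\tau\le\alpha/4.\tag{9}$$

By Hoeffding's inequality, all $L_\ell(gh;w,\tau)$ with $g\in\mathcal G$ and $h\in\mathcal H$ are within $\eta$ of their means, except with probability $2b|\mathcal G||\mathcal H|e^{-2q\eta^2}$. We work on this event.

Fix $\ell$ and put $u=g_\ell^{-1}\hat g_\ell$. Its translation is at most $2N$, and $|u|\le4N$. By (8), the objective of Step 2 at a grid point within $\rho$ of $g_\ell$ is at most $2\eta+2\pi\rho/\tau$. Minimality of $\hat g_\ell$ gives
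$$|\Phi(uh')-\Phi(h')|\le4\eta+2\pi\rho/\tau\qquad\text{for }h'\in\mathcal H.$$

Now let $h$ have translation at most $3N$, and choose $h'=vh\in\mathcal H$ with $|v|\le\rho$. We have $uh'=(uvu^{-1})uh$, and direct calculation gives $|uvu^{-1}|\le(1+|t_u|/N)|v|\le3\rho$. Applying (8) twice, and using $\tau\ge\zeta$, yields
$$|\Phi(uh)-\Phi(h)|\le4\eta+10\pi\rho/\tau\le5\eta.\tag{10}$$

Let $M=\lfloor\alpha/(20\eta)\rfloor$, so that $M\ge\alpha/(40\eta)$. We show by induction that $|u^j|<\tau$ for $0\le j\le M$. The case $j=0$ is trivial. Suppose that the claim holds for all $i<j$. Then each $u^ih_0$ has translation at most $2N+1\le3N$. From (9) with $v=\mathrm{id}$ and from (10),
$$\Phi(u^jh_0)\le\Phi(h_0)+5\eta j\le\alpha/2.$$
By (9), $D_\tau(u^jx,x)\le3\alpha/4$. Since $|u^j|\le1+4N\le6N$, equation (7) forces $|u^j|<\tau$.

Finally, (5) gives
$$|u|\le\frac{2\tau}{M}\le\frac{320\eta\delta}{\alpha^2}=\frac{\theta\delta}{2\pi\Lambda}.$$

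### A.3 Initialization by search, proof of equation (2)

Condition on reconstruction batch $0$. The network then has at most $|\mathcal G|^b$ candidate outputs, all independent of the validation batch. For each candidate, the loss averaged over shots is a mean of $bq$ independent variables in $[0,1]$. All these losses are within $\eta$ of their expectations, except with probability $2|\mathcal G|^be^{-2bq\eta^2}$.

Fix in advance a grid motion with error at most $\rho$, and call the network with $\omega=2\pi\rho$ throughout the search. By (1), with probability at least $1-p$, the expected validation loss of this candidate is at most
$$\varepsilon+2\pi\Lambda\rho+2\pi\rho+\sigma\le\zeta+\eta.$$
The minimizer therefore has expected loss at most $\zeta+3\eta$. For at least one shot $\ell$,
$$D_1(g_\ell^{-1}\hat g_\ell w_0,x)+\sigma\le\zeta+3\eta+2\sigma\le\alpha/4.$$
The pose $g_\ell^{-1}\hat g_\ell$ has translation at most $2N$, so $w_0$ is an $(\alpha/4)$-template.

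### A.4 Initialization by correlation, proof of equation (3)

Take $q_0=\lceil32\sqrt d/\gamma^2\rceil$ samples per shot in each group. Fix $\ell\ge2$ and $g\in\mathcal G$, and put $u=g_\ell^{-1}g$. The mean of $a_\ell(g)$ is the coefficient vector of $P_Vu^{-1}x$, where $P_V$ is the orthogonal projection onto $V$. This vector has norm at most $1$.

The functions $g\phi_j$ are orthonormal, and $\mathbb E[|y|^2\mid\xi]\le2$. Hence the covariance of $a_\ell(g)$ is at most $(2/q_0)I$. The same bounds hold for the independent vector $a_1(\mathrm{id})$. Thus $S=\operatorname{Re}\langle a_\ell(g),a_1(\mathrm{id})\rangle$ satisfies
$$\operatorname{Var}S\le\frac4{q_0}+\frac{4d}{q_0^2}\le\frac{\gamma^2}4,\qquad \mathbb ES=\operatorname{Re}\langle u^{-1}x,P_Vx\rangle.$$
Since $\operatorname{dist}(x,V)\le\gamma$, this mean is within $\gamma$ of
$$\operatorname{Re}\langle u^{-1}x,x\rangle=\|x\|^2-\tfrac12\|ux-x\|^2.$$

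By Chebyshev's inequality, each group has $|S-\mathbb ES|\le\gamma$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median of $C\log n$ groups is within $\gamma$ of $\mathbb ES$ for all $\ell$ and $g$.

Compare the maximizer with a grid point within $\rho$ of $g_\ell$. For $u=g_\ell^{-1}\hat g_\ell$, this gives
$$\|ux-x\|^2\le8\gamma+4\pi^2\rho^2\le9\gamma=(\kappa r_0/3)^2.$$
Since $r_0<1$, equation (6) gives $|u|\le r_0$. ∎

## B Proof of Theorem 2

The image consists of bumps in k-space whose signs are noisy parities of a secret. A few bumps store the secret itself, which makes reconstruction easy when the poses are known. Unknown motion masks these bits.

### B.1 The instance

For secret length $\lambda$, set $N=\lceil\lambda^{5/\beta}\rceil$, $b=\lambda^{13}$, and $m=bk/\lambda$. The noise has variance $\sigma^2$.

Let $\psi$ be the Fourier transform of a smooth, nonnegative, radial function with support in the unit ball and integral $1/2$. Then $\psi$ is real and decays faster than every polynomial. Outside any neighborhood of the origin, $|\psi|$ is bounded away from $\psi(0)=1/2$.

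The *centers* are the points $v\in\frac LN(\mathbb Z+\frac12)^3$ with $|v|\le1/2$. Put $\psi_v(\xi)=\psi(N(\xi-v))$. Choose the constant $L$ so large that, at every $\xi$, all centers except a nearest one contribute at most $1/12$ to $\sum_v|\psi_v(\xi)|$. This sum is then at most $1$, so by Cauchy–Schwarz
$$\Big\|\sum_va_v\psi_v\Big\|^2\le\sum_v|a_v|^2\int|\psi_v|\,d\mu\le\frac Cn\sum_v|a_v|^2.\tag{11}$$

The half-turn $H=\operatorname{diag}(-1,-1,1)$ divides the centers into pairs $\{v,Hv\}$. Fix a representative $v$ of each pair. Choose disjoint sets $A_1,\dots,A_\lambda$ of *seed pairs*, each of size $\lceil\lambda^2n/(bk)\rceil$, with all their centers more than $2\lambda/N$ apart. This is possible since $\lambda^6=o(bk)$.

Draw $s\in\mathbb F_2^\lambda$ uniformly and assign bits as follows.

- For a pair in $A_i$, set $X_v=s_i$ and $\pi_v=1$.
- For any other pair, draw $a_v\in\mathbb F_2^\lambda$ and $\pi_v\in\mathbb F_2$ uniformly, and set $X_v=\langle a_v,s\rangle+\mathrm{Ber}(\nu)$.

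In both cases, set $X_{Hv}=X_v+\pi_v$. The image is
$$x=\sum_{\text{all centers }v}(-1)^{X_v}\psi_v.$$
The sets $A_i$ and all $a_v,\pi_v$ are public. The poses are the rotations $g_\ell=H^{e_\ell}$, with $e_1=0$ and independent uniform bits $e_2,\dots,e_b$.

The image is supported in $B_N$, lies in the span of the $\psi_v$, and satisfies $|x|\le1$. This gives property 1 and Assumption 1(i). We verify Assumption 1(ii) in Appendix D.

### B.2 The network

Wherever $\psi_v\ge1/3$, we have $(-1)^{X_v}x\ge1/4$. For each $i$, the network averages the samples that fall in these regions around the representatives of $A_i$. It reads $s_i$ from the sign of the real part. It then outputs the image built from this secret with the Bernoulli noise omitted.

Except with probability $C\lambda e^{-c\lambda}\le1/n$, every average contains at least $c\lambda$ samples and has noise smaller than $1/8$. If $\omega\le1/8$, the secret is then read correctly.

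With probability $1-o(1)$ over the instance, at most a fraction $2\nu$ of the pairs have a nonzero Bernoulli bit. By (11), the reconstruction error is then at most $C\sqrt\nu$. We choose the constant $\nu$ so that this is at most $\varepsilon$. If $\omega>1/8$, the error is at most $2\le16\omega$. This proves Assumption 2.

### B.3 The reduction

Given LPN samples with secret $s$, we simulate the instance without knowing $s$. First draw all frequencies. Say that a sample *touches* a pair if it is within $\lambda/N$ of one of its centers. A shot touches $O(\lambda^6/b)$ seed pairs in expectation, and no sample touches two. The following events hold with probability $1-o(1)$.

- No pair is touched by two samples. The failure probability is $O((bk)^2\lambda^3/n)=O(1/\lambda)$.
- No shot touches two seed pairs, and shot 1 touches none. The failure probability is $O(\lambda^{12}/b)=O(1/\lambda)$.
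- Every $A_i$ is touched. The failure probability is at most $\lambda e^{-c\lambda^2}$.

We condition on frequencies for which all three hold.

Let $u_\ell\in\mathbb F_2^\lambda$ be the $i$-th unit vector if shot $\ell$ touches $A_i$, and zero if it touches no seed pair. Set $o_1=0$, draw uniform bits $o_2,\dots,o_b$, and implicitly define
$$e_\ell=o_\ell+\langle u_\ell,s\rangle.$$
In the moved image $g_\ell x$, the bit at the center $H^\iota v$, for $\iota\in\{0,1\}$, is $X_v+\pi_v(\iota+e_\ell)$. We can compute it for every pair touched by shot $\ell$.

For a seed pair, this bit equals $\iota+o_\ell$. For any other touched pair, take a fresh LPN sample $(a',X')$, draw $\pi_v$ uniformly, and publish $a_v=a'+\pi_vu_\ell$. Assign the noise bit of the LPN sample to this pair. Then $X_v=X'+\pi_v\langle u_\ell,s\rangle$, and the required bit is
$$X'+\pi_v(\iota+o_\ell).$$
For untouched pairs, publish uniform $a_v$ and $\pi_v$.

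Given $s$ and the frequencies, the $e_\ell$, $a_v$, $\pi_v$, and noise bits are independent and have their prescribed laws.

We generate each measurement from the touched pairs alone and add Gaussian noise. The omitted bumps contribute less than every inverse power of $\lambda$. Since $\sigma$ is fixed and there are polynomially many samples, the omission changes the joint law by $o(1)$ in total variation.

As $|H|=2N$, an estimate with error below $N$ determines every $e_\ell$. A shot that touches $A_i$ then reveals $s_i=e_\ell+o_\ell$. A motion estimator therefore solves LPN with the same success probability, up to $o(1)$. ∎

## C Proof of Theorem 3

Write $e_v(\xi)=e^{-2\pi i\xi\cdot v}$. The unit ball contains one period cube of these functions, for integer $v$, and is covered by eight. For voxel coefficients $a$, it follows that
$$\tfrac15|a|^2\le\Big\|\sum_va_ve_v\Big\|^2\le2|a|^2.\tag{12}$$

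### C.1 Recovery, proof of part (a)

The function $x$ and the Fourier transforms of the columns of $U$ are periodic, and are $\mathcal{CN}(0,1)$ at each frequency. By Bernstein's inequality, the supremum of each is at most twice its maximum on a $1/(4\pi N)$-net of a period cube. With probability $1-o(1)$, all of them are therefore bounded by $C\sqrt{\log n}$.

With probability $1-o(1)$, the smallest singular value of the Gaussian matrix $U$ is at least $1-\sqrt{d/n}-o(1)\ge1/2$. By (12), an orthonormal basis of the corresponding subspace $V$ then satisfies $\sum_j|\phi_j(\xi)|^2\le K_0:=Cd\log n$.

Let $f$ be least squares over $V$, with $m=Cd\log^2n$. By the matrix Chernoff bound [Tro12; CDL13], the empirical Gram matrix of $\phi$ is at least $I/2$, except with probability $de^{-m/(8K_0)}$. The root mean square of the noise is at most $2\sigma$, except with probability $e^{-cm}$. Hence
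$$\|w-x\|\le\sqrt2\,(2\sigma+\omega)\le3\sigma+2\omega.$$

Appendix D shows that $\|hx-x\|\ge c$ for $1\le|h|\le6N$. After dividing the data by $C\sqrt{\log n}$, both assumptions hold with $\kappa\asymp\log^{-1/2}n$, $\Lambda=2$, and $\zeta\asymp\log^{-3/2}n$. Theorem 1 applies with $q=O(\log^5n)$ and $T=O(\log\log n)$. In the efficient case, $k_0=O(\sqrt d\log^7n)$. This proves (a).

### C.2 The low-degree bound, proof of part (b)

Index all samples by $i$. If sample $i$ belongs to shot $\ell$, write $\tilde\xi_i=R_\ell^T\xi_i$. Let $K=\frac1n\sum_ve_v$, where the sum is over voxels.

Given the frequencies, the rotations, and $\mathbf c$, the vector $(\sqrt n\,U,\ y/\sqrt{1+\sigma^2})$ is circular Gaussian with covariance
$$I+\begin{pmatrix}0&B^*\\B&\Gamma\end{pmatrix},\qquad B_{i,(v,j)}=\frac{e_v(\tilde\xi_i)\,\mathbf c_j}{\sqrt{n(1+\sigma^2)}},\qquad \Gamma_{ii'}=\frac{K(\tilde\xi_i-\tilde\xi_{i'})}{1+\sigma^2}\mathbf 1_{i\ne i'}.$$
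Let $Z$ consist of $\sqrt2$ times its real and imaginary parts, and write $I+\Delta$ for the covariance of $Z$. Under $\mathbb Q$, the vector $Z$ is standard Gaussian.

The $\tilde\xi_i$ are independent and uniform. By (12), $\mathbb E\|\Gamma\|_F^2\le2(bk)^2/n=:\epsilon_n^4$, and $\epsilon_n\to0$. The event $\mathcal E=\{\|\Gamma\|_F\le\epsilon_n\}$ thus fails with probability at most $\epsilon_n^2$.

Normalize so that $\mathbb E_{\mathbb Q}F=0$ and $\mathbb E_{\mathbb Q}F^2=1$. A prime denotes an independent copy of the rotations and of $\mathbf c$, with the same frequencies. We show that
$$|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E}]|\le\epsilon_n+\Big(\sum_{1\le j\le D/2}\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}|\operatorname{tr}\Delta\Delta'|^j\big]\Big)^{1/2},\tag{13}$$
$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}|\operatorname{tr}\Delta\Delta'|^j\big]\le\Big(\frac{128kj^{3/2}}{\sqrt d}+2\epsilon_n^2\Big)^j.\tag{14}$$
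Summing the geometric series gives $\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E}]=o(1)$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E^c}]|\le\epsilon_n\big(|\mathbb E_{\mathbb P}F|+\sqrt{\operatorname{Var}_{\mathbb P}F}\big).$$
These two bounds imply (b).

**Proof of (13).** Define Hermite tensors by $e^{s\cdot Z-|s|^2/2}=\sum_j\langle H_j(Z),s^{\otimes j}\rangle/j!$. Expand $F=\sum_{j\le D}\langle F_j,H_j(Z)\rangle$, with symmetric tensors $F_j$ that depend on the frequencies. The normalization gives $\mathbb EF_0=0$ and $\sum_jj!\,\mathbb E\|F_j\|^2=1$.

Under covariance $I+\Delta$, the generating function has mean $e^{s^T\Delta s/2}$. The conditional mean of $F$ is therefore
$$F_0+\sum_{1\le j\le D/2}(2j-1)!!\,\langle F_{2j},\Delta^{\otimes j}\rangle.$$
The first term contributes $|\mathbb E[F_0\mathbf 1_{\mathcal E}]|=|\mathbb E[F_0\mathbf 1_{\mathcal E^c}]|\le\epsilon_n$. For the others, apply Cauchy–Schwarz, using $((2j-1)!!)^2\le(2j)!$ and
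$$\mathbb E\,\big\|\mathbb E[\mathbf 1_{\mathcal E}\Delta^{\otimes j}\mid\text{frequencies}]\big\|^2=\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}(\operatorname{tr}\Delta\Delta')^j\big].$$

**Proof of (14).** Let
$$W_\ell=\frac1k\sum_{i\text{ in shot }\ell}|K(\tilde\xi_i-\tilde\xi_i')|,\qquad W=\sum_\ell W_\ell.$$
Passing to real coordinates doubles traces. On $\mathcal E\cap\mathcal E'$, we thus have
$$|\operatorname{tr}\Delta\Delta'|\le4|\operatorname{tr}BB'^*|+2|\operatorname{tr}\Gamma\Gamma'|\le4k|\langle\mathbf c,\mathbf c'\rangle|W+2\epsilon_n^2.\tag{15}$$

The $W_\ell$ are independent and lie in $[0,1]$. Consider a sample in a shot $\ell\ge2$. Given $|\xi_i|=r$, the points $\tilde\xi_i$ and $\tilde\xi_i'$ are independent and uniform on the sphere of radius $r$. Their difference $u$ has density $1/(8\pi r^2|u|)$ on $|u|\le2r$.

Averaging over $r$, which has density $3r^2$, bounds the density of $u$ by $3/(8\pi|u|)$ on $|u|\le2$. This bound has Lebesgue $L^2$ norm below $1$. By periodicity, $\int_{|u|\le2}|K|^2\le64/n$. Cauchy–Schwarz gives $\mathbb EW_\ell\le8/\sqrt n$, so $\mathbb EW\le1+8b/\sqrt n\le2$ for large $n$.

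It follows that $\mathbb Ee^W\le e^{(e-1)\mathbb EW}\le32$, and hence $(\mathbb EW^j)^{1/j}\le32j$. The inner product $\langle\mathbf c,\mathbf c'\rangle$ is independent of $W$. Its squared modulus has law $\mathrm{Beta}(1,d-1)$, so $\mathbb E|\langle\mathbf c,\mathbf c'\rangle|^{2j}\le j!/d^j$. Its $L^j$ norm is therefore at most $\sqrt{j/d}$. Minkowski's inequality applied to (15) gives (14). ∎

## D Verifying Assumption 1(ii) for the two random images

Consider $x=\sum_vY_v\chi_v$, where the $Y_v$ are iid uniform signs or iid $\mathcal{CN}(0,1)$. Suppose that $\|\sum_va_v\chi_v\|^2\le C|a|^2/n$ for all $a$, and that
$$\sum_v\|h\chi_v-\chi_v\|^2\ge c\qquad\text{for }1\le|h|\le6N.\tag{16}$$

We use the following consequence of the Hanson–Wright inequality [RV13, Theorem 2.1]. For such a vector $Y$ and any linear map $G$,
$$\Pr\big[\|GY\|\le\tfrac12\|G\|_F\big]\le2\exp\big(-c\|G\|_F^2/\|G\|^2\big).$$
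Apply this to $G:Y\mapsto hx-x$. For each $h$, we obtain $\|hx-x\|\ge c$ except with probability $2e^{-cn}$. Take a union bound over a $1/n$-net of the poses in (16). In both models, $\|hx-h'x\|\le C\sqrt{\log n}\,|h^{-1}h'|$ for all $h,h'$, with probability $1-o(1)$. The lower bound therefore extends from the net to all these poses. Only (16) needs to be checked.

**The Gaussian image.** Here $\chi_v=e_v/\sqrt n$, and the norm bound is (12). We have $he_v=e_{hv}$ and
$$\|e_{hv}-e_v\|^2=2-2\hat\mu(hv-v).$$
For a uniform voxel $v$, the symmetries of the grid give
$$\mathbb E|hv-v|^2=|t|^2+\mathbb E[v_1^2]\,\|R-I\|_F^2\ge c|h|^2.$$
Since also $|hv-v|\le|h|$, a constant fraction of the voxels move by at least a constant. Because $\mu$ has a density, $\hat\mu$ is bounded away from $1$ outside any neighborhood of zero. This proves (16).

**The LPN image.** For $s\ne0$, the signs outside the seed pairs are iid uniform. Replacing the seed signs by independent ones changes $x$ by $o(1)$ in norm, by (11). It therefore suffices to check (16) for $\chi_v=\psi_v$. Note that $h\psi_v=e^{-2\pi i\xi\cdot t}\psi_{Rv}$. Let $c_0\le1/2$ be a small constant.

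Suppose first that $N\|R-I\|<c_0$, so that $|t|\ge1/2$. We have $\sum_v\psi_v^2\ge1/9$ on a set of constant measure. The set where $|e^{-2\pi i\xi\cdot t}-1|\le a$ has measure at most $Ca$, uniformly in $|t|\ge1/2$. Hence
$$\sum_v\|(e^{-2\pi i\xi\cdot t}-1)\psi_v\|^2\ge c_1,$$
where $c_1>0$ does not depend on $c_0$. Also $\sum_v\|\psi_{Rv}-\psi_v\|^2\le Cc_0^2$. For small $c_0$, the triangle inequality gives (16).

Suppose next that $N\|R-I\|\ge c_0$. A constant fraction of the centers are at distance at least $1/4$ from the rotation axis, and these satisfy $N|Rv-v|\ge c_0/4$. At each such center, $\psi_v(v)=1/2$ while $|(h\psi_v)(v)|\le1/2-c$. Both $|\psi_v|$ and $|h\psi_v|$ are $CN$-Lipschitz, so they differ by a constant on a ball of radius $c/N$. Each such center contributes at least $c/n$ to the sum, which proves (16). ∎
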